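# Graph Partitioning, Pair Exchanges, and Continuous Quartic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exact continuous formulation with a quartic cost is given for min-cut graph partitioning with prescribed set sizes. It has the same variables and linear constraints as the quadratic program of Hager and Krylyuk. For arbitrary real weights, any tolerance $\epsilon>0$, and any penalty parameter above an explicit bound, its local minimizers are exactly the partitions whose cut cannot be lowered by $\epsilon$ or more by exchanging two vertices. For integer weights and $\epsilon\le1$, these are the partitions that no exchange improves. A quadratic cost on the same feasible set cannot achieve this in general. On a family of weighted graphs with $n$ vertices, every exact quadratic cost has at least $2^{n/2-2}$ local minimizers that one exchange improves, while every local minimizer of the quartic is global. Cubic costs are ruled out under an additional requirement of symmetry or monotonicity. For more than two sets, the local minimizers are characterized by cyclic exchanges.

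**Key words.** graph partitioning, min-cut, exact penalty, local minimizers, pair exchange, cyclic exchange, optimality conditions

**AMS subject classifications.** 90C35, 90C27, 90C26

## 1. Introduction

This paper develops a continuous formulation of graph partitioning whose local minimizers are those of the discrete problem. The problem is to divide the $n$ vertices of a weighted graph into sets of sizes $m$ and $n-m$ so that the cut, the total weight of the edges between the sets, is least. If $A$ is the weight matrix and $D$ is diagonal, Hager and Krylyuk [7] consider the program

$$
\text{minimize } f_D(x)=(\mathbf 1-x)^{\mathsf T}(A+D)x\quad\text{subject to }\ \mathbf 0\le x\le\mathbf 1,\ \ \mathbf 1^{\mathsf T}x=m. \tag{1}
$$

Their main result [7, Theorem 2.1] has two parts. If $d_{ii}+d_{jj}\ge2a_{ij}$ for all $i$ and $j$, then (1) has a 0/1 solution, which describes a min-cut. If these inequalities are strict, then all local minimizers are 0/1 vectors.

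The diagonal also creates local minimizers. Suppose that exchanging vertices $i$ and $j$ turns a partition $y$ into $y'$ and changes the cut by $\Delta$. Then

$$
f_D((1-t)y+ty')=f_D(y)+\Delta t+(d_{ii}+d_{jj}-2a_{ij})\,t(1-t). \tag{2}
$$

The last term is a barrier, and it can make $y$ a local minimizer even when $\Delta<0$. For this reason, [7] recommends keeping $D$ small. However, $n$ diagonal entries cannot in general cancel $\binom n2$ weights.

We remove the barriers by letting the diagonal depend quadratically on $x$. The cost becomes quartic, but the feasible set is unchanged, and one evaluation still takes time linear in the size of the graph. Both conclusions of [7, Theorem 2.1] are retained, and the second is strengthened. For integer weights and the parameter ranges given below, *a feasible point is a local minimizer if and only if it is a partition that no exchange of two vertices improves.* For real weights the same holds up to any prescribed tolerance. The penalty parameter can be increased without limit and no further local minimizer appears.

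Related work falls into three groups.

(a) *Diagonal perturbations.* Hager, Phan, and Zhang [9] round any feasible point of (1) without raising the cost, and build an exact algorithm on this program. Optimality conditions are extended to several sets in [8] and to general polyhedra in [6]. For the densest subgraph problem in unweighted graphs, Lu, Sidiropoulos, and Konar [11] identify the least multiple of the identity that always gives an exact formulation. They also show that raising the diagonal beyond this threshold never removes a local optimizer.

(b) *Formulations that preserve local optima.* Rosenberg [13] observed that a multilinear function attains its minimum over a box at an extreme point. Banerjee, Mahapatra, and Chaudhury [2] add a small concave term and obtain a correspondence between continuous local minimizers and one-flip minima of unconstrained Ising problems. This is the closest result to ours. It depends on the cost being affine along the edges of the box, and (2) shows that this property is lost under a size constraint. For cliques, Bomze [3] gives a quadratic program whose local optimizers correspond to the maximal cliques.

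(c) *Exchange methods.* Pair exchanges are the basic move of Kernighan and Lin [10], and cyclic exchanges among several sets are studied by Thompson and Orlin [16]. A block exchange method based on quadratic programming appears in [12].

Our proofs use the principle of Tardella [15], also used in [1] and [7], that concavity along suitable directions drives a minimizer to a smaller face. Breaking ties by a small additional term follows [2] and [3]. There are two new ingredients. One is a penalty that is concave in every exchange direction and yet vanishes on every edge of the feasible set. The other is an extension of the cut function that is monotone on those edges.

The paper is arranged as follows. Section 2 gives the two-set formulation, and section 3 characterizes its local minimizers. Section 4 compares it with (1) on an example. Section 5 shows that no quadratic cost on the same feasible set has these properties for all graphs, and gives two restricted results for cubics. Section 6 treats several sets and more general costs.

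## 2. Two-set partitions

Let $A$ be a real symmetric $n\times n$ matrix with zero diagonal, whose entries may have either sign. Let $m$ be an integer with $0<m<n$. We write $\mathcal P$ for the feasible set of (1) and $\Omega$ for its 0/1 points. A point $y\in\Omega$ is identified with the partition

$$
\mathcal U=\{i:y_i=1\},\qquad \mathcal L=\{i:y_i=0\}.
$$

Its cut is $c(y)$, where $c(x)=(\mathbf 1-x)^{\mathsf T}Ax$. A function on $\mathcal P$ is *exact* if it agrees with $c$ on $\Omega$ and attains its minimum over $\mathcal P$ at a point of $\Omega$.

For $i\in\mathcal U$ and $j\in\mathcal L$, define

$$
\Delta_{ij}(y)=c(y-e_i+e_j)-c(y),
$$

where $e_i$ is the $i$th unit vector. The segment from $y$ to $y-e_i+e_j$ is an *exchange segment*. We call $y$ *exchange optimal* if all $\Delta_{ij}(y)\ge0$, and *$\epsilon$-stable* if all $\Delta_{ij}(y)>-\epsilon$. These notions coincide for all sufficiently small $\epsilon>0$. For integer weights they coincide whenever $0<\epsilon\le1$.

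With each $x$ we associate vectors $v$ and $z$ given by

$$
v_i=x_i(1-x_i),\qquad z_i=1-2x_i,
$$

so that $z_i^2=1-4v_i$. Given $\epsilon\ge0$, define

$$
h(x)=c(x)-\sum_i v_iz_i\,\partial_ic(x)-4\sum_{i<j}v_iv_j\,\partial_i\partial_jc(x)+\tfrac32\epsilon\, v^{\mathsf T}v, \tag{3}
$$

$$
p(x)=(\mathbf 1^{\mathsf T}v)^2-2v^{\mathsf T}v. \tag{4}
$$

Our formulation is

$$
\text{minimize } F(x)=h(x)+Mp(x)\quad\text{subject to }\ \mathbf 0\le x\le\mathbf 1,\ \ \mathbf 1^{\mathsf T}x=m. \tag{5}
$$

Since $\partial_ic=(Az)_i$ and $\partial_i\partial_jc=-2a_{ij}$, this is (1) with the variable diagonal

$$
d_{ii}(x)=-z_i(Az)_i+4(Av)_i+\tfrac32\epsilon v_i+M(\mathbf 1^{\mathsf T}v-2v_i).
$$

Thus $F$ can be evaluated with two multiplications by $A$ and $O(n)$ further operations. The required size of $M$ is expressed in terms of

$$
\beta=10\max_i\sum_j|a_{ij}|+3\epsilon .
$$

**Theorem 2.1.** *Suppose that $\epsilon\ge0$ and $M>2\beta$. Then $F=c$ on $\Omega$, and any $x\in\mathcal P$ can be taken, in fewer than $n$ moves along directions $e_i-e_j$, to a point $y\in\Omega$ with $c(y)\le F(x)$. In particular, (5) has a 0/1 solution, and this solution is a min-cut. If $\epsilon>0$, then every local minimizer of (5) lies in $\Omega$ and is $\epsilon$-stable.*

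*Proof.* We first compute $F$ on an exchange segment. Let $x=y+t(e_j-e_i)$ with $i\in\mathcal U$ and $j\in\mathcal L$, and put

$$
\tau=t(1-t),\qquad \zeta=1-2t,\qquad \Delta=\Delta_{ij}(y).
$$

Then $v_i=v_j=\tau$, the other components of $v$ vanish, and $z_j=-z_i=\zeta$. Hence $p(x)=0$. Since $c$ is multilinear, $\kappa=\partial_i\partial_jc$ is constant on the segment, and

$$
c(x)=c(y)+\Delta t+\kappa\tau,\qquad \partial_jc(x)-\partial_ic(x)=\Delta+\kappa\zeta .
$$

Substitution in (3) gives

$$
h(x)=c(y)+\Delta(t-\tau\zeta)+\kappa\tau(1-\zeta^2-4\tau)+3\epsilon\tau^2 .
$$

The coefficient of $\kappa$ is zero, and $t-\tau\zeta$ equals $\phi(t)=3t^2-2t^3$. Therefore

$$
F(y+t(e_j-e_i))=c(y)+\Delta\,\phi(t)+3\epsilon t^2(1-t)^2, \tag{6}
$$

$$
\frac{d}{dt}F(y+t(e_j-e_i))=6t(1-t)\bigl(\Delta+\epsilon(1-2t)\bigr). \tag{7}
$$

Taking $t=0$ shows that $F=c$ on $\Omega$.

Next we bound the curvature of $h$. Collecting the terms of (3) that contain $a_{ij}$ yields

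$$
h(x)=\sum_{i<j}a_{ij}\Bigl[1-\tfrac14(z_i+z_j)^2(2-z_iz_j)\Bigr]+\tfrac32\epsilon\sum_iv_i^2 .
$$

The derivatives $\partial_i^2$ and $\partial_i\partial_j$ of the bracket, taken with respect to $x$, are

$$
4z_j^2+6z_iz_j-4\qquad\text{and}\qquad 3(z_i+z_j)^2+2z_iz_j-4 .
$$

Both lie in $[-10,10]$ when $x\in[0,1]^n$. Also $\partial_i^2(v_i^2)=3z_i^2-1\in[-1,2]$. So every second partial derivative of $h$ is at most $\beta$ in magnitude on $[0,1]^n$, and there

$$
|w^{\mathsf T}\nabla^2h(x)\,w'|\le\beta\|w\|_1\|w'\|_1 . \tag{8}
$$

We now turn to the penalty. With $\sigma=\mathbf 1^{\mathsf T}v$, differentiation of (4) gives

$$
w^{\mathsf T}\nabla^2p(x)\,w'=2(z^{\mathsf T}w)(z^{\mathsf T}w')-4\sum_i(z_i^2+\sigma-2v_i)w_iw_i' . \tag{9}
$$

For $w=w'=e_i-e_j$, this becomes

$$
w^{\mathsf T}\nabla^2p(x)\,w=-2\rho_{ij}(x),\qquad \rho_{ij}(x)=(z_i+z_j)^2+\sum_{k\ne i,j}(1-z_k^2). \tag{10}
$$

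The quantity $\rho_{ij}$ is nonnegative on $[0,1]^n$ and does not change when $x$ moves in the direction $e_i-e_j$. If $\rho_{ij}(x)\ge1$, then (8) and (10) bound the second derivative of $F$ in this direction by $4\beta-2M<0$. Consequently,

$$
\rho_{ij}(x)\ge1\ \Longrightarrow\ F\text{ is strictly concave on }\mathcal P\cap\bigl(x+\mathbb R(e_i-e_j)\bigr). \tag{11}
$$

Moreover, any three distinct indices satisfy

$$
\rho_{ij}+\rho_{jk}+\rho_{ik}\ge3+(z_i+z_j+z_k)^2\ge3. \tag{12}
$$

To see this, keep only the term for the third index in each of the sums in (10).

Suppose that $x\in\mathcal P$ has at least three fractional components. By (12), two of them satisfy $\rho_{ij}(x)\ge1$. The point $x$ is interior to the segment in (11), so it is not a local minimizer. One endpoint of that segment has smaller cost, and both endpoints have fewer fractional components than $x$. Repeating this move leaves at most two fractional components. Since $m$ is an integer, the resulting point lies on an exchange segment. By (6) and $0\le\phi\le1$, one end of this segment costs no more than that point. This proves the rounding assertion and the existence of a 0/1 solution.

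Finally, let $\epsilon>0$. We have seen that a local minimizer lies on an exchange segment. For $0<t<1$, the derivative (7) has the sign of a strictly decreasing function of $t$, so no interior point of the segment is a local minimizer. Hence a local minimizer $y$ lies in $\Omega$. If some $\Delta_{ij}(y)\le-\epsilon$, then (7) is negative on $(0,1)$, which is impossible. Thus $y$ is $\epsilon$-stable. $\square$

## 3. Necessary and sufficient optimality conditions

The necessary condition in Theorem 2.1 is also sufficient. In fact, the least cost at a given small distance from a partition can be found exactly. Let $\Delta_*(y)$ be the smallest of the numbers $\Delta_{ij}(y)$.

**Theorem 3.1.** *Suppose that $\epsilon>0$ and $M>2\beta$. A feasible point is a local minimizer of (5) if and only if it lies in $\Omega$ and is $\epsilon$-stable. Every local minimizer is strict. Moreover, for all $y\in\Omega$ and $0\le t\le\frac12$,*

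$$
\min\{F(x):x\in\mathcal P,\ \|x-y\|_1=2t\}=c(y)+\Delta_*(y)\phi(t)+3\epsilon t^2(1-t)^2. \tag{13}
$$

*Proof.* If $x\in\mathcal P$ and $\|x-y\|_1=2t$, then

$$
\sum_{i\in\mathcal U}(1-x_i)=\sum_{j\in\mathcal L}x_j=t .
$$

Suppose that $x_i$ and $x_j$ are positive for two indices in $\mathcal L$. Then $z_i+z_j\ge2-2t\ge1$, so (11) applies. We can therefore transfer all of one component to the other without raising $F$ or changing $t$. Two indices in $\mathcal U$ with components below 1 have $z_i+z_j\le-1$ and are treated in the same way.

After finitely many transfers, $x$ differs from $y$ in at most one index of each set. It is then the point with parameter $t$ on an exchange segment, and (6) shows that the right side of (13) is a lower bound. The bound is attained on a segment for which $\Delta_{ij}(y)=\Delta_*(y)$.

The right side of (13) equals $c(y)+3(\Delta_*(y)+\epsilon)t^2+O(t^3)$. Hence an $\epsilon$-stable partition is a strict local minimizer. The converse is contained in Theorem 2.1. $\square$

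**Corollary 3.2.** *Suppose that the weights are integers, $0<\epsilon\le1$, and $M>2\beta$. Then the local minimizers of (5) are exactly the exchange optimal partitions. Each of them is also a local minimizer of (1) for every $D$ with $d_{ii}+d_{jj}>2a_{ij}$ for all $i\ne j$.*

*Proof.* The first statement follows from Theorem 3.1. For $x\in\mathcal P$ with $\|x-y\|_1=2t>0$, we have

$$
x-y=\sum_{i\in\mathcal U,\ j\in\mathcal L}\frac{(1-x_i)x_j}{t}\,(e_j-e_i), \tag{14}
$$

where the coefficients are nonnegative and sum to $t$. If $y$ is exchange optimal, then by (2) the derivative of $f_D$ at $y$ is positive in each of these directions. The second statement follows. $\square$

Bounds on the set size can be handled by adding isolated vertices.

**Corollary 3.3.** *Let $0\le l<u\le n$ be integers. Add $u-l$ isolated vertices and take $m=u$. Under the hypotheses of Corollary 3.2, the local minimizers of (5) restrict to exactly those partitions of the original graph with $l\le|\mathcal U|\le u$ that cannot be improved by an exchange or by moving one vertex within the size bounds. The global minimizers restrict to the min-cuts subject to these bounds.*

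*Proof.* A set $\mathcal U$ of original vertices extends to a set of size $u$ precisely when $l\le|\mathcal U|\le u$. The extension contains an added vertex precisely when $|\mathcal U|<u$, and omits one precisely when $|\mathcal U|>l$. Hence exchanges between an original and an added vertex are the admissible single moves. Exchanges between added vertices do not change the cut. Now apply Corollary 3.2 and Theorem 2.1. $\square$

*Remark 3.1.* By (7) and (14), every point of $\Omega$ is stationary in (5). A gradient method that stops at a partition must therefore test the numbers $\Delta_{ij}$. If the partition is not a local minimizer, the test gives an exchange segment along which $F$ decreases all the way to the better partition. We make no claim that a local minimizer can be found in polynomial time. For general integer weights, finding an exchange optimal partition is PLS-complete [14].

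## 4. An example

For $y\in\Omega$, let $\gamma_i=z_i(Az)_i$. This is the weight joining $i$ to its own set minus the weight joining it to the other set. For $i\in\mathcal U$ and $j\in\mathcal L$,

$$
\Delta_{ij}(y)=\gamma_i+\gamma_j+2a_{ij},\qquad \nabla f_D(y)(e_j-e_i)=\gamma_i+\gamma_j+d_{ii}+d_{jj}. \tag{15}
$$

Let the graph consist of $2q$ disjoint edges of weight 1, so that $n=4q$, and let $m=2q$. The matrix $D=sI$ satisfies the strict hypothesis of [7] precisely when $s>1$. Since $\gamma_i=\pm1$, all the derivatives in (15) are then positive. Thus all $\binom{4q}{2q}$ partitions are strict local minimizers of (1), including those that cut every edge.

In this graph the number of cut edges is even, and any two cut edges can be removed from the cut by one exchange. With parameters as in Corollary 3.2, the local minimizers of (5) are therefore just the $\binom{2q}{q}$ partitions with cut zero.

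## 5. Costs of lower degree

The preceding example concerns multiples of the identity. We now give graphs on which every exact quadratic fails, whether or not it satisfies the hypothesis of [7]. The first step reduces the question to diagonal perturbations. It rests on a special case of Gottlieb's theorem on inclusion matrices [5], which we prove directly.

**Lemma 5.1.** *Let $2\le m\le n-2$. If a polynomial $f$ of degree at most two agrees with $c$ on $\Omega$, then $f=f_D$ on $\mathcal P$ for some diagonal $D$.*

*Proof.* On $\mathcal P$ we have

$$
x_i^2=x_i-v_i,\qquad 1=\frac1m\sum_ix_i,\qquad (m-1)x_i=\sum_{j\ne i}x_ix_j-v_i .
$$

These identities put $f-c$ in the form $\sum_{i<j}b_{ij}x_ix_j+\sum_id_{ii}v_i$, and the first sum vanishes on $\Omega$. Set $b_{ji}=b_{ij}$.

Let $T$ be any set of $m-1$ indices not containing $i$ or $j$. Comparing the sets $T\cup\{i\}$ and $T\cup\{j\}$ gives $\sum_{k\in T}(b_{ik}-b_{jk})=0$. Since $1\le m-1\le n-3$, replacing one element of $T$ shows that the numbers $b_{ik}-b_{jk}$, $k\ne i,j$, are all equal. Hence they are zero, and all the $b_{ij}$ are equal. Evaluation at a point of $\Omega$ shows that they vanish. $\square$

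**Theorem 5.2.** *For each $q\ge3$ there is a graph with $n=6q$ vertices and integer weights between 0 and 16 such that the following hold for $m=n/2$.*

(a) *Every exchange optimal partition is a min-cut. Hence, if $0<\epsilon\le1$ and $M>2\beta$, every local minimizer of (5) is global.*

(b) *Every exact polynomial $f$ of degree at most two has at least $2^{n/2-2}$ local minimizers over $\mathcal P$ that lie in $\Omega$ and are not exchange optimal. The same is true of every exact cubic satisfying $f(\mathbf 1-x)=f(x)$ on $\mathcal P$.*

The symmetry in (b) says that the two sets are treated alike. Both $f_D$ and $F$ have it.

*Proof.* Adding 14 to every off-diagonal weight adds the same constant to every cut, so we may use weights between $-14$ and 2. Take $q$ disjoint blocks, each with vertices labeled $1,\dots,6$ and weights

$$
a_{12}=a_{34}=-14,\qquad a_{13}=a_{24}=1,\qquad a_{ij}=2\quad(i\le4,\ j\ge5).
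$$

All other weights are zero. Call $\{1,2\}$ and $\{3,4\}$ the *pairs* of a block, and call 5 and 6 its *loose* vertices.

A partition is *split* if it separates every pair. In a split partition, a block is *aligned* if $y_1=y_3$ and *crossed* otherwise. An aligned block contributes $-20$ to the cut and a crossed block contributes $-18$, wherever the loose vertices lie.

To prove (a), write (15) as

$$
\Delta_{ij}=\sum_{k\ne j}a_{ik}z_iz_k+\sum_{k\ne i}a_{jk}z_jz_k .
$$

Suppose that some pair is not separated. By symmetry we may assume that it lies in $\mathcal U$. Take $i$ in this pair, so that the first sum is at most $-14+5=-9$. If another pair lies in $\mathcal L$, take $j$ in it; the second sum is then also at most $-9$. Otherwise $\mathcal L$ contains fewer than $2q$ paired vertices, so it contains a loose vertex $j$, for which the second sum is at most 8. In both cases $\Delta_{ij}<0$.

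An exchange optimal partition is therefore split. All its blocks are aligned, since exchanging 1 and 2 in a crossed block lowers the cut. All split partitions with every block aligned have cut $-20q$, and they include the min-cuts. Hence they are exactly the min-cuts, and (a) follows.

For (b), a symmetric cubic agrees on $\mathcal P$ with $\frac12(f(x)+f(\mathbf 1-x))$, which has degree at most two. By Lemma 5.1 we may thus assume that $f=f_D$.

In a split partition, a loose vertex has $\gamma_i=0$ and a paired vertex has

$$
\gamma_i=14\pm1+2z_i(z_5+z_6), \tag{16}
$$

with the plus sign in an aligned block. In particular, $\gamma_i=11$ if the block is aligned and both its loose vertices lie opposite $i$. Define $\eta_i=d_{ii}+11$ for paired vertices and $\eta_i=d_{ii}$ for loose vertices.

Let $i$ and $j$ belong to different blocks. There is a min-cut with $i\in\mathcal U$ and $j\in\mathcal L$ for which $\gamma_i+d_{ii}=\eta_i$ and $\gamma_j+d_{jj}=\eta_j$. Indeed, these requirements assign at most three loose vertices to either set, and each set has room for $q\ge3$ of them. Since $f_D$ is exact, this min-cut minimizes $f_D$ over $\mathcal P$, and (15) gives

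$$
\eta_i+\eta_j\ge0 . \tag{17}
$$

It follows that all indices with $\eta_i<0$ lie in a single block, which we take to be the first. Thus (17) holds unless both indices lie in the first block.

Now let $y$ be any split partition in which the first block is aligned and every block has one loose vertex in each set. We show that $y$ is a local minimizer of $f_D$. Let $R$ be the set of paired vertices outside the first block. By (16), paired vertices have $\gamma_i\ge13$ at $y$. Hence (15) and (17) give

$$
\nabla f_D(y)(e_j-e_i)\ge2\qquad\text{if } i\in\mathcal U,\ j\in\mathcal L,\ \{i,j\}\cap R\ne\emptyset. \tag{18}
$$

Consider the face $\Phi=\{x\in\mathcal P:x_i=y_i\text{ for }i\in R\}$, and let $\nu$ be the number of crossed blocks of $y$. Given $x\in\Phi$, interchange $x_1$ and $x_2$ in each crossed block. This preserves feasibility and the diagonal term. It also preserves the total contribution of the edges at each loose vertex, since that vertex is joined to 1 and 2 with equal weights. So it lowers $f_D$ by exactly $2\nu$. By exactness,

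$$
f_D(x)\ge-20q+2\nu=f_D(y)\qquad\text{for all }x\in\Phi. \tag{19}
$$

For general $x\in\mathcal P$, use (14) to write $x-y=w+w'$, where $w'$ collects the terms with an index in $R$. Each component of $y+w$ lies between the corresponding components of $y$ and $x$, so $y+w\in\Phi$. By (18), $\nabla f_D(y)w'\ge\|w'\|_1$. Since $f_D$ is quadratic, there is a constant $K$ such that

$$
\begin{aligned}
f_D(x)&\ge f_D(y+w)+\nabla f_D(y)w'-K\|w'\|_1\|x-y\|_1\\
&\ge f_D(y)+\|w'\|_1\bigl(1-K\|x-y\|_1\bigr).
\end{aligned}
$$

Hence $y$ is a local minimizer.

There are $4\cdot8^{q-1}$ such partitions, of which $4^q$ have no crossed block. The others are not exchange optimal, and their number is at least $8^q/4=2^{n/2-2}$. $\square$

When $\epsilon=0$, (7) shows that $F$ is monotone on every exchange segment. This property requires degree four even without symmetry.

**Proposition 5.3.** *Let $n=6$ and $m=3$, and let the only edges be $\{1,2\}$ and $\{3,4\}$, each of weight 1. No polynomial of degree at most three agrees with $c$ on $\Omega$ and is monotone on every exchange segment.*

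*Proof.* Suppose that $f$ is such a polynomial. For $y\in\Omega$ put $\pi_i=\partial_if(y)$. Monotonicity gives $\pi_i\le\pi_j$ when $\Delta_{ij}\ge0$, and $\pi_j\le\pi_i$ when $\Delta_{ij}\le0$.

For $\mathcal U=\{1,3,5\}$, all $\Delta_{ij}\le0$ and $\Delta_{12}=\Delta_{34}=\Delta_{56}=0$. Hence $\pi_1\le\pi_2\le\dots\le\pi_6\le\pi_1$.

For $\mathcal U=\{1,2,3\}$, we have $\Delta_{14}=\Delta_{24}=\Delta_{34}=0$, so $\pi_1=\pi_2=\pi_3=\pi_4$. For $j=5,6$, we have $\Delta_{1j}=1$ and $\Delta_{3j}=-1$, so $\pi_1\le\pi_j\le\pi_3$.

In both cases all the $\pi_i$ are equal, and the same argument applies at $\mathbf 1-y$. On the segment from $y$ to $\mathbf 1-y$, the function $f$ therefore has equal end values and zero end derivatives. Its degree is at most three, so it is constant there. Both segments contain $\frac12\mathbf 1$, but the two cuts are 2 and 1. This is a contradiction. $\square$

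We do not know whether cubics that are neither symmetric nor monotone can always reproduce the local minimizers in Corollary 3.2.

## 6. Multiset generalizations

Now let the vertices be divided into $k\ge2$ sets of positive sizes $m_1,\dots,m_k$ summing to $n$. As in [7, section 6], the feasible set is

$$
\mathcal T=\{X\in\mathbb R^{n\times k}:X\ge0,\ X\mathbf 1=\mathbf 1,\ X^{\mathsf T}\mathbf 1=(m_1,\dots,m_k)^{\mathsf T}\}.
$$

A 0/1 matrix in $\mathcal T$ describes a partition, whose cut is half the sum of the values of $c$ on its columns.

A *cyclic exchange of length $r$*, where $2\le r\le k$, takes $r$ vertices from distinct sets and moves each to the set of the next one in cyclic order. It adds to the partition a matrix $W$ having one entry $+1$ and one entry $-1$ in each of $r$ rows and $r$ columns.

By a *line* we mean a row or a column, and $X_\lambda$ is the vector of entries in line $\lambda$. Formula (4) defines $p$ for vectors of any length. Let

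$$
F_k(X)=\frac12\sum_{\text{columns }\lambda}h(X_\lambda)+\frac M2\sum_{\text{lines }\lambda}p(X_\lambda).
$$

This quartic agrees with the cut at every partition.

**Theorem 6.1.** *Suppose that $\epsilon>0$ and $M>3k\beta$. A point of $\mathcal T$ is a local minimizer of $F_k$ if and only if it is a 0/1 matrix for which every cyclic exchange changes the cut by more than $-r\epsilon/2$, where $r$ is its length. All local minimizers are strict, and the global minimizers are the min-cuts. If the weights are integers and $\epsilon\le2/k$, the local minimizers are exactly the partitions that no cyclic exchange improves.*

*Proof.* Let $X$ be a local minimizer. Form the bipartite graph $H$ whose nodes are the lines and whose edges are the fractional entries of $X$. As in [7], alternating signs around a cycle of $H$ give a matrix $W$ such that $X\pm tW$ is feasible for small $t$. On each line of the cycle, $W$ has the form $e_i-e_j$. By (10), each penalty term has a nonpositive second derivative in this direction.

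Suppose that a line $\lambda$ has at least three fractional entries. Group them according to the component of $H-\lambda$ to which they lead. The fractional entries of any line have an integer sum. Add these sums over the rows of a component and subtract them over its columns. The edges inside the component cancel, which shows that the corresponding group has an integer sum. Thus every group has at least two entries. Any two entries of a group lie on a cycle through $\lambda$ whose other nodes belong to that component.

If some group has three or more entries, then by (12) two of them satisfy $\rho_{ij}(X_\lambda)\ge1$. Along a cycle through these two entries, (8) and (10) bound the second derivative of $F_k$ by $2k\beta-M<0$. This contradicts local optimality.

Otherwise there are two groups $\{i,i'\}$ and $\{j,j'\}$, each with sum 1. Form $z$, $v$, and $\sigma$ from $X_\lambda$. Then $z_{i'}=-z_i$ and $z_{j'}=-z_j$, and we may choose the labels so that $0\le z_i\le z_j$. The two groups give cycles that meet only at $\lambda$. Add their matrices, with signs chosen so that the sum restricts on $\lambda$ to $w=e_i-e_{i'}-e_j+e_{j'}$. By (9),

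$$
w^{\mathsf T}\nabla^2p(X_\lambda)\,w=-16(z_iz_j+\sigma-v_i-v_j)\le-16(z_i^2+v_i)\le-4 .
$$

The combined direction has 1-norm 4 on $\lambda$ and at most 2 on every other line. By (8), the second derivative of $F_k$ is at most $2(k+3)\beta-2M<0$. This is again a contradiction.

Hence every line has zero or two fractional entries, and the edges of $H$ form disjoint cycles. Around a cycle with $r$ columns, the entries alternate between $t$ and $1-t$. As $t$ varies, each of these columns moves along an exchange segment, and the penalty terms remain zero. By (6),

$$
F_k=\text{constant}+\Delta\,\phi(t)+\tfrac32r\epsilon\,t^2(1-t)^2 \tag{20}
$$

for some number $\Delta$. This is (6) with $r\epsilon/2$ in place of $\epsilon$, so it has no local minimizer in $(0,1)$. Thus $X$ is a 0/1 matrix. Formula (20) also holds along any cyclic exchange from a partition, with $\Delta$ the change in the cut. As in Theorem 2.1, local optimality forces $\Delta>-r\epsilon/2$.

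Conversely, let $Y$ be a partition satisfying these inequalities, and let $X\in\mathcal T$. Direct the entry $(i,l)$ from column $l$ to row $i$ if $y_{il}=1$, and from row $i$ to column $l$ otherwise. The numbers $|x_{il}-y_{il}|$ form a nonnegative circulation, which is a nonnegative combination of directed cycles (see [4]). The directed cycles are the cyclic exchanges, so

$$
X-Y=\sum_W\alpha_WW,\qquad\alpha_W\ge0,
$$

where $W$ runs over the distinct cyclic exchange matrices at $Y$. Let $B$ be the Hessian bilinear form of $F_k$ at $Y$. By (20), the first derivative along each $W$ is zero, and $B(W,W)=6\Delta+3r\epsilon>0$.

We claim that $B(W,W')\ge0$ when $W\ne W'$. If the two cycles have no common line, then $B(W,W')=0$, since each term of $F_k$ depends on one line. On a common line $\lambda$, their restrictions $w$ and $w'$ satisfy $z^{\mathsf T}w=z^{\mathsf T}w'=2$, and (9) gives

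$$
w^{\mathsf T}\nabla^2p(Y_\lambda)\,w'=8-4w^{\mathsf T}w' .
$$

This is zero if $w=w'$ and at least 4 otherwise. If the cycles meet, then $w\ne w'$ on some common line. If not, following the arcs from a common node would show that the cycles coincide. Together with (8), this gives $B(W,W')\ge2M-2k\beta>0$ and proves the claim.

There are finitely many $W$, so for some $b>0$ independent of $X$,

$$
B(X-Y,X-Y)\ge\sum_W\alpha_W^2B(W,W)\ge b\|X-Y\|^2 .
$$

By Taylor's theorem, $Y$ is a strict local minimizer.

Every global minimizer is a local minimizer and hence a partition, so the global minimizers are the min-cuts. For integer weights and $\epsilon\le2/k$, the condition $\Delta>-r\epsilon/2$ is equivalent to $\Delta\ge0$. $\square$

The proofs of Theorems 2.1, 3.1, and 6.1 use only that $c$ is multilinear and that (8) holds. This gives a final extension.

**Corollary 6.2.** *Let $c$ be any multilinear polynomial of degree $s$, define $h$ by (3), and let $\beta$ bound the magnitudes of the second partial derivatives of $h$ on $[0,1]^n$. Then Theorems 2.1, 3.1, and 6.1 hold with this $c$ in place of the cut function, where "integer weights" means that the discrete cost takes integer values. The continuous cost has degree at most $\max\{4,s+2\}$.*

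For example, $c(x)=-\frac12x^{\mathsf T}Ax$ gives the densest subgraph problem of [11]. The choice

$$
c(x)=\sum_E a_E\Bigl(1-\prod_{i\in E}x_i-\prod_{i\in E}(1-x_i)\Bigr)
$$

gives two-set partitioning of a hypergraph with edges $E$ of weight $a_E$.

## References

[1] A. A. Ageev and M. I. Sviridenko, *Approximation algorithms for maximum coverage and max cut with given sizes of parts*, in Integer Programming and Combinatorial Optimization, Lecture Notes in Comput. Sci. 1610, Springer, 1999, pp. 17–30.

[2] D. Banerjee, S. Mahapatra, and K. N. Chaudhury, *Local-minima-preserving continuous relaxation of Ising problems*, in Proc. 43rd International Conference on Machine Learning, 2026; arXiv:2606.30333.

[3] I. M. Bomze, *Evolution towards the maximum clique*, J. Global Optim., 10 (1997), pp. 143–164.

[4] L. R. Ford and D. R. Fulkerson, *Flows in Networks*, Princeton University Press, 1962.

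[5] D. H. Gottlieb, *A certain class of incidence matrices*, Proc. Amer. Math. Soc., 17 (1966), pp. 1233–1237.

[6] W. W. Hager and J. T. Hungerford, *Optimality conditions for maximizing a function over a polyhedron*, Math. Program., 145 (2014), pp. 179–198.

[7] W. W. Hager and Y. Krylyuk, *Graph partitioning and continuous quadratic programming*, SIAM J. Discrete Math., 12 (1999), pp. 500–523.

[8] W. W. Hager and Y. Krylyuk, *Multiset graph partitioning*, Math. Methods Oper. Res., 55 (2002), pp. 1–10.

[9] W. W. Hager, D. T. Phan, and H. Zhang, *An exact algorithm for graph partitioning*, Math. Program., 137 (2013), pp. 531–556.

[10] B. W. Kernighan and S. Lin, *An efficient heuristic procedure for partitioning graphs*, Bell System Tech. J., 49 (1970), pp. 291–307.

[11] Q. Lu, N. D. Sidiropoulos, and A. Konar, *On densest k-subgraph mining and diagonal loading: Optimization landscape and finite-step exact convergence analysis*, arXiv:2410.07388.

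[12] S. Park, T. A. Davis, W. W. Hager, and H. Zhang, *Quadratic programming techniques for graph partitioning*, preprint, University of Florida.

[13] I. Rosenberg, *0–1 optimization and nonlinear programming*, Rev. Française Automat. Informat. Recherche Opérationnelle, 6 (1972), pp. 95–97.

[14] A. A. Schäffer and M. Yannakakis, *Simple local search problems that are hard to solve*, SIAM J. Comput., 20 (1991), pp. 56–87.

[15] F. Tardella, *On the equivalence between some discrete and continuous optimization problems*, Ann. Oper. Res., 25 (1990), pp. 291–300.

[16] P. M. Thompson and J. B. Orlin, *The Theory of Cyclic Transfers*, working paper, Operations Research Center, MIT, 1989.
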